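# Pushforward plots as complete invariants of Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A pushforward plot shows the distribution of the optimal GAN critic's output on real and generated samples. It reduces two high-dimensional distributions to a one-dimensional picture, and we ask how much this loses. We show that when the data and the generator are both finite Gaussian mixtures with a common covariance, it usually loses nothing. Outside a null set, two such pairs have the same plot only if they differ by a rigid motion. The plot therefore encodes the number, weights and positions of the modes of both mixtures. For affinely independent modes the only exception is a perfect fit. We also exhibit different pairs with identical plots, showing that neither a common covariance nor a condition on the modes can be dispensed with.

## 1 Introduction

The optimal critic of a generative adversarial network (GAN) computes the log density ratio between the data and the generator (Goodfellow et al., 2014). While analyzing non-saturating training, Shannon et al. (2020) proposed plotting the distribution of this quantity, and called the result a *pushforward plot*. Every f-divergence can be computed from it. They also noticed that when a generator collapses on a circle of Gaussians, the dropped modes show up in the plot as peaks.

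This observation raises an inverse question: can the modes be reconstructed from the plot? For arbitrary distributions they cannot, since any invertible warping of data space preserves the plot. For mixtures the prospects also look poor. The critic compresses all the modes of both distributions into one number, and the moments of a ratio of mixtures have no closed form in general.

Our main result is that reconstruction is nonetheless possible, up to a rigid motion (§3). Both distributions may have any finite number of unknown modes, in any dimension, and the modes may be shared or overlap heavily. The result covers dropped modes, spurious modes and wrongly weighted modes, under explicit geometric conditions.

A second contribution is a linear independence theorem for the laws of ratios of exponential sums of a Gaussian vector (§4). It shows that the plot determines the critic as a function on data space, and it says exactly what remains undetermined when the critic has symmetries.

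Finally we construct different pairs with the same plot and relate our results to earlier inverse problems (§5).

## 2 Pushforward plots

This section recalls the plots of Shannon et al. (2020) and fixes notation.

### 2.1 Formulation

Let $p$ be the data density and $q$ the generator density on $\mathbb R^K$, and let $L=p/q$. The optimal critic is $d^*=\log L$. Its laws under $p$ and $q$ satisfy $\tilde p=e^d\tilde q$, so either one determines the other. We call $\tilde q$ the *plot*.

Each f-divergence equals $\mathbb E_{\tilde q}f(e^d)$. Conversely, the $\alpha$-divergences with $0<\alpha<1$ give the Laplace transform of $\tilde q$ on an interval. So two plots coincide exactly when all f-divergences do.

We consider mixtures with a common covariance, which we take to be the identity. A *pair* is
$$p=\sum_i a_i\,\mathcal N(\mu_i,I),\qquad q=\sum_i b_i\,\mathcal N(\mu_i,I),\qquad p\ne q,$$
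with finitely many distinct *modes* $\mu_i$ and weights $a_i,b_i\ge0$ satisfying $a_i+b_i>0$. A dropped mode has $b_i=0$ and a spurious mode has $a_i=0$. Two pairs are *congruent* if one isometry carries the first to the second. Congruent pairs have the same plot.

### 2.2 Exponential sums

Let $Z\sim\mathcal N(0,I)$ have density $\gamma$. Put $e_u(x)=e^{\langle u,x\rangle}$ and $\omega_u=e^{-|u|^2/2}e_u$, so that
$$\mathbb E[\omega_u(Z)F(Z)]=\mathbb E\,F(Z+u).\tag{1}$$
An *exponential sum* is a finite real combination $\sum c_ue_u$. Its *exponents* are the $u$ with $c_u\ne0$. It is *positive* if it is nonzero and has no negative coefficient. Distinct $e_u$ are linearly independent, and a nonzero exponential sum vanishes only on a null set.

For a pair we have $L=P/Q$, where $P=\sum a_i\omega_{\mu_i}$ and $Q=\sum b_i\omega_{\mu_i}$.

We write $F\simeq F'$, and call these functions *rotations* of each other, if $F'=F\circ O$ for some orthogonal $O$. The letters $c$ and $C$ in estimates denote positive constants.

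## 3 Recovering a pair from its plot

We state the main result and then derive it in two steps: from the plot to the critic, and from the critic to the mixtures.

### 3.1 Main result

A *vertex* is a mode which is an extreme point of the convex hull of all the modes. A pair is in *general position* if:

- **(G1)** The differences $\mu_i-\mu_1$, $i\neq1$, are linearly independent over $\mathbb Q$.
- **(G2)** Whenever $\mu_i-\mu_j$, $i\ne j$, is parallel to the affine hull of some of the remaining modes, that hull contains $\mu_i$.

Both conditions hold for all affinely independent modes, and for almost every choice of any number of modes in any dimension.

**Theorem 1.** *Consider two pairs in general position. Suppose that in both pairs the smallest of the ratios $a_i/b_i\in[0,\infty]$ is attained at a vertex, or that in both pairs the largest is. Then the pairs have the same plot if and only if they are congruent.*

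In particular the plot determines the pair within each of the following classes of pairs in general position.

- **Every mode is a vertex.** The weights are arbitrary. This includes all pairs with affinely independent modes.
- **The modes of $p$ and of $q$ have different convex hulls.** This includes almost every pair when the means of $p$ and $q$ are chosen separately.
- **The generator drops some modes of $p$ and renormalizes the rest.**

For the last two classes we must check that the plot reveals which alternative in Theorem 1 applies. The ratio $L$ is unbounded exactly when some vertex has $b_i=0$, and $1/L$ is unbounded exactly when some vertex has $a_i=0$. In the second class one of these occurs. In the third, either $L$ is unbounded or every vertex is kept and attains the smallest ratio.

### 3.2 Exposed ratios

Let $P$ and $Q$ be positive exponential sums. The *displacement* of an exponent $\mu$ of $P$ is $v_\mu=\mu-\nu$, where $\nu$ is the point nearest to $\mu$ in the convex hull of the exponents of $Q$. The *reach* is $\max_\mu|v_\mu|$.

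We call a function *exposed* if it can be written as $P/Q$ with positive reach and with no two exponents sharing a displacement of maximal length. For example, $L$ is exposed whenever a single data mode lies farthest outside the hull of the generator's modes. Translates of exposed functions are exposed.

**Theorem 2.** *Let $L_1,\dots,L_N$ be exposed, with no two rotations of each other. If real numbers $\beta_a$ satisfy*
$$\sum_a\beta_a\,\mathbb E\,L_a(Z)^n=O(C^n)\qquad\text{as the integer }n\to\infty,$$
*then every $\beta_a$ is zero. In particular the laws of the $L_a(Z)$ are linearly independent.*

We prove this in §4.

### 3.3 From the plot to the critic

The next result does not assume general position.

**Theorem 3.** *Let $(p,q)$ and $(p',q')$ have ratios $L$ and $L'$. Suppose that $\psi(L)$ and $\psi(L')$ are exposed for some continuous strictly monotone $\psi$. The plots are equal if and only if, after applying an isometry to the second pair:*

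1. *$L=L'$; and*
2. *the mixture weights of $q$ and $q'$ give the same total to each orbit of the group $\Gamma$ of isometries preserving $L$.*

*Proof.* The law of $\psi(L)$ under $q$ is the mixture, with weights $b_i$, of the laws of $\psi(L(Z+\mu_i))$. By Theorem 2, the plots agree exactly when each rotation class of functions $L(\cdot+\mu_i)$ and $L'(\cdot+\mu'_j)$ gets the same total weight from $q$ and $q'$.

In that case some $L(\cdot+\mu_i)$ is a rotation of some $L'(\cdot+\mu'_j)$, so an isometry makes $L=L'$. Once $L=L'$, the rotation classes correspond to orbits, because $L(\cdot+\mu)\simeq L(\cdot+\mu')$ if and only if $\mu'\in\Gamma\mu$. ∎

### 3.4 From the critic to the mixtures

We now prove Theorem 1. Suppose the plots agree. Exchanging $p$ and $q$ if necessary, assume that the smallest ratio is attained at a vertex in both pairs.

**The critic.** Let $\theta=\min_i a_i/b_i$. Then $L>\theta$, and $L\to\theta$ along a ray on which that vertex dominates. So $\theta=\inf L$ can be read from the plot and is the same for both pairs. Consider
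$$\frac1{L-\theta}=\frac{Q}{P-\theta Q}.$$
The denominator is a positive sum. The vertex is an exponent of the numerator but not of the denominator, so the reach is positive.

Suppose two modes $\mu,\mu'$ had the same displacement $v\ne0$. Then $\mu-v$ and $\mu'-v$ would lie in the face of the denominator's hull on which $\langle\cdot,v\rangle$ is largest. The affine hull of this face would be parallel to $\mu-\mu'$ and contain neither mode, contrary to (G2).

So $1/(L-\theta)$ is exposed for both pairs, and we may assume conditions 1 and 2 of Theorem 3.

**Pairs with the same critic.** We claim that if two pairs satisfy (G1) and have the same ratio, then
$$p'=\kappa e_u\,p,\qquad q'=\kappa e_u\,q\tag{2}$$
for some $\kappa>0$ and some $u$.

By (G1), the functions $e_{\mu_i-\mu_1}$ are algebraically independent. In these variables $P/e_{\mu_1}$ and $Q/e_{\mu_1}$ are non-proportional polynomials of degree at most one. They are therefore coprime in the ring of Laurent polynomials.

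Split the identity $PQ'=P'Q$ according to cosets of the group generated by the $\mu_i-\mu_1$. Coprimality, applied in each coset, gives $P'=FP$ and $Q'=FQ$ for an exponential sum $F$. By symmetry $1/F$ is also an exponential sum. Comparing extreme exponents in a generic direction shows that $F$ has a single term, which proves (2).

**Removing the factor.** Let $V$ be the span of the differences of the modes. By (2) it is the same for both pairs. Translations along $V^\perp$ preserve $L$, so we may assume that all the modes of both pairs lie in $V$.

For $g\in\Gamma$, the pair $(g_*p,g_*q)$ also has ratio $L$. By (2), $g$ maps the set of modes to a translate of itself. So the linear part of $g$ permutes the differences of the modes and preserves $V$. If $g$ is translation by $t$, then (2) forces $\langle t,\mu_i\rangle$ to be independent of $i$, so $t\perp V$.

Thus $\Gamma$ acts on the $V$ coordinate through a finite group $G$, which we extend by the identity on $V^\perp$. Condition 2 becomes
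$$\sum_{g\in G}g_*q=\sum_{g\in G}g_*q'.$$
By (2), every summand is $q$ times a positive multiple of some $e_u$. The exponent $u=0$ occurs on the left, so it occurs on the right. Hence $g_*q'=q$ for some $g\in G$, and then $g_*p'=Lq=p$. ∎

## 4 Tools to compare laws

We prove Theorem 2 by expanding the $n$th moment in exponentially small terms. The coefficients are integrals which we cannot evaluate. However they continue analytically to negative integers, where they become moments of exponential sums. The rest of the argument is algebraic.

### 4.1 Two lemmas on exponential sums

The first lemma separates the orders of an expansion. It is proved in Appendix A.

**Lemma 4.** *Let $\Psi$ be a finite linear combination of functions*
$$\alpha\mapsto\alpha^r\,\mathbb E[e_u(Z)S(Z)^{-\alpha-k}],$$
*where $r,k\ge0$ are integers and each $S$ is a positive sum with $\inf S=1$. If $\Psi(n)=O(e^{-\delta n})$ along the positive integers for some $\delta>0$, then $\Psi$ vanishes on $\mathbb C$.*

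The second separates the orders of a Taylor series. It is proved in Appendix B.

**Lemma 5.** *Let $S$ range over exponential sums, no two of which are rotations of each other, and let $r$ range over the nonnegative integers. The functionals $\varphi\mapsto\mathbb E\,\varphi^{(r)}(S(Z))$ on real polynomials are linearly independent.*

### 4.2 Formal series

A *series* is a formal expression $T=\sum_\lambda\varepsilon^\lambda T_\lambda$, where the powers $\lambda$ are real and the $T_\lambda$ are exponential sums. Only finitely many nonzero terms may lie below any given power. A *scalar* is a series with constant coefficients.

Expectations and substitutions act on each coefficient. Two series are rotations of each other if a single orthogonal map relates all their coefficients.

**Lemma 6.** *Let $T_1,\dots,T_N$ be series on $\mathbb R^K$, no two of which are rotations of each other. If scalars $\beta_a$ satisfy $\sum_a\beta_a\mathbb E\,T_a(Z)^m=0$ for all integers $m\ge0$, then every $\beta_a$ is zero.*

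Equivalently, for arbitrary series the $\beta_a$ sum to zero over each rotation class.

*Proof.* We use induction on $K$, and for fixed $K$ on $N$. For $N=1$, take $m=0$.

**Normalization.** Let $N\ge2$. The hypotheses survive replacing every $T_a$ by $\varepsilon^\lambda(T_a-T_1(0))$. Choose $\lambda$ so that the lowest power which occurs is $\varepsilon^0$. Then $T_a=S_a+U_a$, where $S_a$ is an exponential sum and $U_a$ has only positive powers. Since $S_1(0)=0$ and some $S_a$ is nonzero, the $S_a$ are not all the same constant.

Group the indices according to $S_a$ up to affine isometry. Consider a group $I$ with representative $S$. Let $V$ be the span of the exponents of $S$, and $G$ the group of isometries of $V$ preserving $S$.

The group $G$ is finite, because linear parts permute the exponents and no nonzero translation in $V$ preserves $S$. After translating $S$, we may assume that $G$ fixes the origin. After rotating each $T_a$, we may assume that $S_a=S(\cdot+t_a)$ with $t_a\in V$. Put $\hat U_a=U_a(\cdot-t_a)$.

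**Separating the orders.** For a real polynomial $\varphi$, equation (1) and Taylor's formula give
$$\sum_{a\in I}\beta_a\mathbb E\,\varphi(T_a)=\sum_{r\ge0}\frac1{r!}\mathbb E[\varphi^{(r)}(S)\,W_r],\qquad W_r=\sum_{a\in I}\beta_a\,\omega_{t_a}\hat U_a^{\,r}.$$
The sum of these expressions over all groups is zero.

Fix a power of $\varepsilon$. It occurs in only finitely many $W_r$. If its coefficient in $W_r$ is $\sum_uw_u\omega_u$, then by (1) its contribution is
$$\frac1{r!}\sum_uw_u\,\mathbb E\,\varphi^{(r)}(S(Z+u)).$$
Translates of the representatives of different groups are never rotations of each other. Within a group, $S(\cdot+u)\simeq S(\cdot+u')$ implies that the projections $\bar u,\bar u'$ onto $V$ lie in the same $G$-orbit. So by Lemma 5, for each $r$, the $w_u$ with $\bar u$ in any given orbit sum to zero.

Write points as $(x,y)\in V\oplus V^\perp$, and let $Y$ be standard Gaussian on $V^\perp$. The function
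$$\sum_{g\in G}\mathbb E\,\omega_u(gx,Y)=\sum_{g\in G}\omega_{\bar u}(gx)$$
depends only on the orbit of $\bar u$. Therefore
$$\sum_{a\in I}\sum_{g\in G}\beta_a\,\omega_{g^{-1}t_a}(x)\,\mathbb E\big[\hat U_a(gx,Y)^r\big]=0\qquad(r\ge0,\ x\in V).\tag{3}$$

**The case $V=0$.** Here $S$ is constant, so $I$ has fewer than $N$ members. Induction on $N$, applied to (3), gives $\beta_a=0$ for $a\in I$. This also handles $K=0$.

**The case $V\ne0$.** Fix $x$. By induction on $K$, the scalars $\beta_a\omega_{g^{-1}t_a}(x)$ sum to zero over each rotation class of the series $y\mapsto\hat U_a(gx,y)$.

Call $(a,g)$ and $(b,h)$ *linked* if one orthogonal map $O$ of $V^\perp$ satisfies
$$\hat U_a(gx,y)=\hat U_b(hx,Oy)\quad\text{for all }x,y.\tag{4}$$
For almost every $x$, the rotation classes are exactly the linked classes. To see this, expand each series in terms $\varepsilon^\lambda e_w(y)$. There are countably many nonzero coefficients, each an exponential sum in $x$, and for almost every $x$ none of them vanishes. At such an $x$, any $O$ relating two series must match their sets of exponents $w$. There are only countably many such matchings, since each is determined on a finite basis. For each matching, the identity in (4) holds either for all $x$ or only on a null set.

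So $\sum\beta_a\omega_{g^{-1}t_a}=0$ over each linked class. By independence of exponentials, the $\beta_a$ sum to zero over those members of the class with a given value $t=g^{-1}t_a$. For two such members, (4) and the invariance of $S$ give
$$T_a(g(x-t),y)=T_b(h(x-t),Oy).$$
Thus $T_a\simeq T_b$, so $a=b$. A positive integer multiple of $\beta_a$ therefore vanishes. ∎

### 4.3 Proof of Theorem 2

Discard the terms with $\beta_a=0$ and suppose that some remain. Fix an exposed representation of each $L_a$, and let $\rho>0$ be the largest reach. A *root* is an index $a$ together with a displacement $v$ of $L_a$ of length $\rho$.

**Normal form at a root.** Let $L_a=P/Q$ and $v=\mu-\nu$ as in §3.2. Every exponent $\nu'$ of $Q$ satisfies $\langle\nu'-\nu,v\rangle\le0$, and $\nu$ lies in the hull of those giving equality. Every exponent $\mu'\ne\mu$ of $P$ satisfies
$$\langle\mu'-\nu,v\rangle\le\langle v_{\mu'},v\rangle<\rho^2,$$
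because $|v_{\mu'}|\le\rho$ and $v_{\mu'}\ne v$. Thus $\langle\mu'-\mu,v\rangle<0$. Factoring out $e_\mu$ and $e_\nu$ gives
$$L_a=\frac{\kappa\,e_v}{T},\qquad T=\frac{S+B}{1+A}.\tag{5}$$
Here $A$ and $B$ are positive sums or zero, with exponents satisfying $\langle u,v\rangle<0$. The positive sum $S$ has exponents orthogonal to $v$, with $0$ in their hull. Hence $\inf S>0$, and we choose $\kappa>0$ so that $\inf S=1$.

**Expanding the moments.** We have $L_a\le C\max_\mu e_{v_\mu}$, so
$$L_a(x)^n\gamma(x)\le C^n\sum_\mu e^{n^2|v_\mu|^2/2}\,\gamma(x-nv_\mu).$$
Fix a small $\eta>0$. The balls $|x-nv|\le\eta n$ for the roots of $L_a$ are disjoint, and the integral outside them is $O(e^{n^2\rho^2/2-cn^2})$.

Inside a ball put $x=nv+z$. Then $e_v(x)^n\gamma(x)=e^{n^2\rho^2/2}\gamma(z)$ and $S(x)=S(z)$. For small enough $\eta$, both $A(x)$ and $B(x)$ are $O(e^{-cn})$ throughout the ball. Expand
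$$T^{-n}=\sum_{j,k\ge0}\binom nj\binom{-n}k A^jB^kS^{-n-k}.$$
The binomial coefficients are bounded in absolute value by $n^j$ and $n^k$, and $S\ge1$. So the terms with $j+k>R$ total $O(e^{-cRn})$, with $c$ independent of $R$.

In each remaining term we may drop the restriction $|z|\le\eta n$ at a cost of $O(e^{-cn^2})$, since $(A^jB^k)(z+nv)\le(A^jB^k)(z)$. Dividing the hypothesis by $e^{n^2\rho^2/2}$, we obtain for every $R$
$$\sum_{\text{roots}}\beta_a\kappa^n\sum_{j+k\le R}\binom nj\binom{-n}k\mathbb E\big[(A^jB^k)(Z+nv)\,S(Z)^{-n-k}\big]=O(C^ne^{-cRn}),\tag{6}$$
where $c$ and $C$ do not depend on $R$.

**Continuing to negative orders.** For $F=\sum c_ue_u$ write $F_v=\sum c_u\varepsilon^{-\langle u,v\rangle}e_u$. Setting $\varepsilon=e^{-s}$ turns this into $F(\cdot+sv)$. Define functions $\Psi_\lambda$ by the formal identity
$$\sum_\lambda\varepsilon^\lambda\Psi_\lambda(\alpha)=\sum_{\text{roots}}\beta_a\,\varepsilon^{-\log\kappa}\sum_{j,k\ge0}\binom\alpha j\binom{-\alpha}k\mathbb E\big[A_v^jB_v^kS^{-\alpha-k}\big].\tag{7}$$
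The series $A_v$ and $B_v$ have only positive powers. So only finitely many $\lambda$ occur below any bound, and each $\Psi_\lambda$ has the form in Lemma 4 and grows at most polynomially along the positive integers.

The left side of (6) is a truncation of (7) at $\alpha=n$ and $\varepsilon=e^{-n}$. Suppose $\lambda$ were the least power with $\Psi_\lambda\not\equiv0$. Taking $R$ large in (6) would give $\Psi_\lambda(n)=O(e^{-\delta n})$ for some $\delta>0$, contradicting Lemma 4. So (7) vanishes for every $\alpha$.

Now set $\alpha=-m$, for an integer $m\ge0$. With $T_v=(S+B_v)(1+A_v)^{-1}$, which is a series, we get
$$\sum_{\text{roots}}\beta_a\,\varepsilon^{-\log\kappa}\,\mathbb E\,T_v(Z)^m=0.$$

**Identifying the roots.** By Lemma 6, the $\beta_a$ sum to zero over each set of roots having the same $\kappa$ and the same rotation class of $T_v$.

Take two roots in such a set, and rotate one of the ratios so that $T_v=T'_{v'}$. Clearing denominators and setting $\varepsilon=e^{-s}$ gives
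$$T(x+sv)=T'(x+sv')\quad\text{for all }x\text{ and }s.$$
So $T=T'$, and $T$ is invariant under translation along $v-v'$. Since $|v|=|v'|$, either $v=v'$ or the reflection in $(v-v')^\perp$ exchanges $v$ and $v'$ while preserving $T$. By (5), the two ratios are rotations of each other.

All roots in the set therefore have the same index $a$. This gives $\beta_a=0$, a contradiction. ∎

## 5 Discussion

We give examples showing that hypotheses are needed, compare with earlier work, and describe what the results mean for reading plots.

### 5.1 Different pairs with identical plots

**Shared factors.** If $p=p_1\otimes r$ and $q=q_1\otimes r$, then the plot does not depend on $r$. So if a generator drops a whole row from a uniform grid of Gaussians, the plot says nothing about the spacing or number of the columns. Such pairs violate (G1). In Theorem 3 the missing information appears as the translation symmetry of the critic.

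**Unequal covariances.** In $\mathbb R^3$ let
$$A=\begin{pmatrix}-1&0&0\\0&0&0\\0&0&1\end{pmatrix},\quad B=\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\quad B'=\sqrt2\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix}.$$
Direct calculation gives
$$\det(rI+sA+tB)=\det(rI+sA+tB')=r(r^2-s^2-2t^2).$$
Let $q=\mathcal N(0,I)$. Let $p$ be the equal mixture of the centered Gaussians with precisions $\frac12I+\frac14A$ and $\frac12I+\frac14B$, and define $p'$ using $B'$ in place of $B$.

The determinant fixes the normalizing constants. It also fixes the joint Laplace transform of $(|Z|^2,Z^\top AZ,Z^\top BZ)$ near zero. Hence $(p,q)$ and $(p',q)$ have the same plot.

No affine map relates these pairs. Such a map would be orthogonal, and could not exchange the two components, whose spectra differ. But $A$ and $B'$ have a common null vector, while $A$ and $B$ do not.

All these covariances exceed $I$, so $p$ and $p'$ are also continuous mixtures of unit Gaussians. Finiteness of the mixtures therefore cannot be dropped from Theorem 3.

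The example uses the non-uniqueness of determinantal representations. If the curve $\det(rI+sA+tB)=0$ defined by real symmetric $K\times K$ matrices is smooth, it has $2^{(K-1)(K-2)/2}$ inequivalent real definite representations (Plaumann et al., 2010, Theorem 2.1).

### 5.2 Previous work on related inverse problems

Blackwell (1953) characterized the equivalence of statistical experiments. For two distributions, equivalence amounts to equality of plots, and it means that each pair can be simulated from the other by a Markov kernel. Theorem 1 says that for the mixtures it covers, the kernel can be taken to be a rigid motion.

Shannon et al. (2020) compute the plot of two Gaussians with a common covariance. It is itself Gaussian and determines their Mahalanobis distance. Their observations on mixtures are qualitative.

The closest reconstruction theorem we know is due to Boutin et al. (2021). They show that a mixture of unit Gaussians with generic means is determined, up to a rigid motion, by the law of the distance between two independent samples. That statistic concerns a single mixture and measures its geometry directly. Here two unknown mixtures are recovered from a statistic which does not refer to distances at all.

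Grünbaum (1975) found cubic forms in two Gaussian variables which have the same law but are not rotations of each other. Chen et al. (2022) recover smoothed polynomial maps from the joint law of many outputs. Theorem 2 is a uniqueness result of this type for a single output, with no genericity assumption on the coefficients. Identification of a Gaussian vector from its maximum or minimum is a related older problem, surveyed by Mukherjea (2010).

Gulisashvili and Tankov (2016) derive sharp leading tail asymptotics for sums and differences of lognormal variables. Our nearest-point localization in §4.3 is the counterpart of their quadratic program. Identifying a ratio requires the exponentially smaller terms as well, and Lemmas 4 and 6 are what make these terms usable.

### 5.3 Practical implications and limitations

- Adding the same Gaussian noise to a finite training set and a finite set of generated samples produces a pair in our sense. Outside a null set of such point clouds, the exact distribution of the optimal critic's output encodes both clouds up to a rigid motion.
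- When both ratios are exposed, Theorem 3 needs the plots to agree only on some half-line $d>d_0$, since the moments then differ by $O(e^{nd_0})$. Arbitrarily severe right mismatches already carry all the information.
- In the same case, it is enough to compare the divergences with $f''(u)=u^{n-2}$ for $n\ge2$. These arise from KL by repeatedly undoing the non-saturating substitution $f''\mapsto f''/u$ of Shannon et al. (2020).
- These are uniqueness results for exact plots, and both pairs being compared must satisfy the hypotheses. We give no rates or algorithm for reconstruction from a learned critic.
- Theorem 1 does not cover pairs for which neither extreme weight ratio occurs at a vertex. Nor do our results cover a generator whose scale differs from that of the data components, as in the fitted circle example of Shannon et al. (2020). We do not know whether the conclusion of Theorem 3 holds for all pairs with a common covariance.

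## Appendix A Analytic continuation

Here we prove Lemma 4. We use the theorem of bounded moments (Yosida, 1980, Chapter VI, §5): if $g$ is continuous on $[0,\delta]$ and $\int_0^\delta e^{nt}g(t)\,dt$ is bounded over the positive integers $n$, then $g=0$.

Let $S=\sum c_je_{u_j}$ be positive with $\inf S=1$. Put $\xi=\log S$ and
$$H(t)=\mathbb E[e_u(Z)S(Z)^{-k};\ \xi(Z)>t].$$
We first show that the bounded function $H$ is real analytic on $(0,\infty)$.

**A gradient bound.** For each $t>0$, $|\nabla\xi|$ is bounded away from zero on $\{\xi\ge t\}$. To see this, write $\nabla\xi=\sum\pi_j(x)u_j$, where $\pi_j(x)=c_je_{u_j}(x)/S(x)$. Suppose that $\nabla\xi(x_m)\to0$, and pass to a subsequence with $\pi(x_m)\to\pi$. Then $\sum\pi_ju_j=0$. Summing over the $j$ with $\pi_j>0$,
$$\xi(x_m)=\sum_j\pi_j\log\frac{c_j}{\pi_j(x_m)}\longrightarrow\sum_j\pi_j\log\frac{c_j}{\pi_j}\le\inf\xi=0.$$
The inequality is the weighted arithmetic–geometric mean inequality. So the $x_m$ cannot all lie in $\{\xi\ge t\}$.

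**Analyticity.** In a thin complex tube around $\mathbb R^K$ we have $\operatorname{Re}S(x)\ge\frac12S(\operatorname{Re}x)$. So $\xi$ is holomorphic there, and in a thinner tube its first and second derivatives are bounded.

Fix $t>0$. By the gradient bound, the vector field $\nabla\xi/\sum_i(\partial_i\xi)^2$ is holomorphic and bounded on a complex neighborhood of fixed radius around $\{\xi\ge t/2\}$. Its flow $\phi_\tau$ is therefore holomorphic for small complex $\tau$, with uniformly bounded displacement and Jacobian.

For small real $\tau$, the flow maps $\{\xi>t\}$ diffeomorphically onto $\{\xi>t+\tau\}$. Hence
$$H(t+\tau)=\int_{\xi>t}(e_uS^{-k}\gamma)(\phi_\tau(x))\,\det D\phi_\tau(x)\,dx.$$
The integrand is holomorphic in $\tau$ and bounded by $Ce^{C|x|}\gamma(x)$. So $H$ is analytic at $t$.

**Conclusion.** For $\alpha>0$,
$$\mathbb E[e_uS^{-\alpha-k}]=\alpha\int_0^\infty e^{-\alpha t}\big(\mathbb E[e_uS^{-k}]-H(t)\big)\,dt.$$
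Dividing a Laplace transform by $\alpha$ corresponds to integrating once. So for a large enough integer $M$,
$$\alpha^{-M}\Psi(\alpha)=\int_0^\infty e^{-\alpha t}g(t)\,dt,$$
where $g$ is continuous on $[0,\infty)$, analytic on $(0,\infty)$ and of polynomial growth.

The hypothesis implies that $\int_0^\delta e^{nt}g(\delta-t)\,dt$ is bounded. Thus $g$ vanishes on $[0,\delta]$, and by analyticity everywhere. Since $\Psi$ is entire, $\Psi\equiv0$. ∎

## Appendix B Independence for exponential sums

Here we prove Lemma 5. Write $(n)_r=n(n-1)\cdots(n-r+1)$. Taking $\varphi(t)=t^n$, we must rule out a nontrivial finite relation
$$\sum_{S,r}\beta_{S,r}\,(n)_r\,\mathbb E\,S(Z)^{n-r}=0\qquad(n\ge0),\tag{8}$$
in which terms with $r>n$ are zero. We use induction on the largest number of terms in any $S$.

Discard each $S$ whose coefficients $\beta_{S,r}$ all vanish. If only $S=0$ remains, then taking $n=r$ gives $\beta_{0,r}=0$. Otherwise let $\rho$ be the largest length of any exponent. In this appendix a *root* is a sum $S$ together with one of its exponents $\mu$ of length $\rho$. At a root write $S=\kappa e_\mu(1+D)$, where $\kappa\ne0$ and $D$ has one term fewer than $S$.

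**Expansion.** Let $S$ have exponents $\mu_i$, and expand $S^l$ by the multinomial theorem. The term with multiplicities $m_i$ has Gaussian factor $\exp(\frac12|\sum m_i\mu_i|^2)$, and
$$\Big|\sum_i m_i\mu_i\Big|^2=l\sum_im_i|\mu_i|^2-\sum_{i<j}m_im_j|\mu_i-\mu_j|^2\le l^2\rho^2-c\,l(l-m_*).$$
Here $m_*$ is the largest multiplicity at a root, or zero if $S$ has no root. The inequality follows by considering the largest $m_i$, which is at least a fixed fraction of $l$.

Keeping the terms with $l-m_*\le J$ and using (1), we get as $l\to\infty$
$$e^{-l^2\rho^2/2}\,\mathbb E\,S^l=\sum_{\text{roots of }S}\kappa^l\sum_{j\le J}\binom lj\mathbb E\,D(Z+l\mu)^j+O(C^le^{-cJl}),$$
with $c$ and $C$ independent of $J$.

Insert this into (8) with $l=n-r$ and $J=R-r$. Put $m=r+j$ and use $(n)_r\binom{n-r}{j}=\binom nm(m)_r$. For every large $R$ this gives
$$\sum_{m\le R}\binom nmF_m(n)=O(C^ne^{-cRn}),$$
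where
$$F_m(s)=\sum_{r}\sum_{\text{roots}}\beta_{S,r}\,\kappa^{s-r}e^{(r^2/2-sr)\rho^2}\,(m)_r\,\mathbb E\,D(Z+(s-r)\mu)^{m-r}.$$

For integer $s$, each $F_m(s)$ is a finite combination of powers $z^s$ with real $z\neq0$. A finite sum $\sum_zh_z(n)z^n$ with polynomial coefficients can be $O(z_0^n)$ only if $h_z=0$ whenever $|z|>z_0$, as the poles of its generating function show. The polynomials $\binom nm$ are linearly independent. Letting $R$ grow, we conclude that $F_m(s)=0$ for all $m\ge0$ and all integers $s$.

**Induction.** For fixed $s$, these equations form a relation of type (8) among sums with fewer terms. So for each $r$ and each integer $l$, the numbers $\beta_{S,r}\kappa^l$ sum to zero over each rotation class of the functions $D(\cdot+l\mu)$.

Let $D=\sum c_ue_u$, so that $D(\cdot+l\mu)$ has coefficients $c_ue^{l\langle u,\mu\rangle}$. For all but finitely many $l$, two such functions are rotations of each other exactly when some bijection of their exponents preserves:

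- the inner products between exponents;
- the coefficients $c_u$; and
- the numbers $\langle u,\mu\rangle$.

So the classes do not depend on $l$ once $l$ is large. By independence of the sequences $\kappa^l$, the $\beta_{S,r}$ sum to zero over those roots in a class which have a given $\kappa$.

Two such roots also have $|\mu|=|\mu'|$. Their sums $S$ and $S'$ therefore have the same coefficients and the same Gram matrix of exponents. Thus $S\simeq S'$, and so $S=S'$. It follows that $\beta_{S,r}=0$ for every $r$ whenever $S$ has a root, which is a contradiction. ∎
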